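# Cutoffs for Parameterised Interleaved Multi-Agent Systems beyond Universal Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A cutoff reduces the verification of a system with arbitrarily many agents to finitely many model checking problems. For identical agents that act either individually or all together, Kouvaros and Lomuscio gave a cutoff for universal, next-free temporal-epistemic formulae whose agent quantifiers form a universal prefix. We determine how much alternation of path quantifiers these systems allow. We obtain a singly exponential cutoff for a next-free logic with one alternation, restricted nesting of agent quantifiers, and knowledge modalities that may be negated and nested to any depth, each restarting the alternation count. Exponentially many agents can be necessary, but verification is PSPACE-complete. Closing the logic under Boolean connectives, agent quantifiers, $EF$ and $AG$ gives a cutoff that is at most doubly exponential. With two alternations, cutoffs need not exist and verification is undecidable, already for a fixed next-free CTL formula about one agent.

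**Keywords:** Epistemic Logic; Parameterised Verification; Cutoffs; Decidability

## 1. Introduction

The designer of a robot swarm or an open protocol seldom knows how many agents will take part. Correctness then has to be established for every population size, whereas a model checker examines one size at a time. A *cutoff* closes this gap. It is a size from which the truth value of the specification no longer changes.

Kouvaros and Lomuscio [8] introduced parameterised interleaved interpreted systems (PIIS) and proved that $|J|$ is a cutoff for every formula $\bigwedge_J\varphi(J)$. Here $J$ is a set of agent variables and $\varphi(J)$ belongs to the universal, next-free fragment of CTL\*K. This fragment cannot say that a goal always remains attainable, or that an agent does not know a fact. To our knowledge, later cutoff results for PIIS [9, 10] enrich the systems but keep universal specifications. The restriction matters because agents that a formula never mentions can block joint actions, and an existential path quantifier can detect this.

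In this paper we keep the systems of [8] and classify next-free specifications by their alternation of quantifiers.

- In $\mathcal L_1$, path quantifiers do not alternate and agent quantifiers occur only outside all modalities.
- In $\mathcal L_2$, a block of path and agent quantifiers, all existential or all universal, is applied to alternation-free formulae that have no agent quantifiers.
- In $\mathcal L_3$ there is one more such block.

In each logic a knowledge formula, negated or not, counts as an atom, and its body is subject to the same limit on alternation. The logic $\mathcal L_2^+$ also allows Boolean connectives, agent quantifiers, $EF$ and $AG$ to be applied freely on top of the blocks of $\mathcal L_2$. For $k$ variables and a set $L$ of local states, we prove the following.

| Logic | Cutoff | Verification for all sizes |
|---|---|---|
| $\mathcal L_1$ | $k+\lvert L\rvert$, or $k$ if all knowledge bodies are universal | PSPACE-complete |
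| $\mathcal L_2$ | singly exponential, with an exponential lower bound | PSPACE-complete |
| $\mathcal L_2^+$ | at most doubly exponential | decidable |
| $\mathcal L_3$ | need not exist | undecidable |

The theorem of [8] is a special case of the first row.

Section 2 presents the systems and the logics. Section 3 proves the cutoff theorem. Section 4 gives a robotic example that needs exponentially many agents, and Section 5 proves undecidability. Section 6 concludes and discusses related work.

## 2. Parameterised Interleaved Interpreted Systems

### 2.1 Template Agents and Their Instances

We begin with the semantics of [8].

**Definition 2.1 (Template Agent).** A template is a tuple $\mathcal T=\langle L,\iota,Act,P,tr,h\rangle$. It has a finite set $L$ of local states, an initial state $\iota$, and a finite set $Act=Act^S\uplus Act^A\uplus\{\epsilon\}$ of synchronous, asynchronous and silent actions. It also has a protocol $P:L\to\wp(Act)$, an evolution function $tr:L\times Act\to L$ and a labelling $h:L\to\wp(AP)$. The silent action is always enabled and changes nothing.

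We write $l\leadsto l'$ if zero or more enabled asynchronous actions lead from $l$ to $l'$.

**Definition 2.2 (Instance).** For $n\ge1$, a global state $g$ of $\mathcal T(n)$ assigns a local state to each of $n$ agents. Initially every agent is in $\iota$. A step has one of three forms:

- it is silent;
- one agent performs an enabled asynchronous action;
- all agents perform the same synchronous action, which must be enabled for each of them.

A path is an infinite sequence of global states linked by steps. A state is *reachable* if it lies on a path from the initial state.

### 2.2 The Specification Languages

State formulae $\varphi$ and path formulae $\psi$ are given by the following grammar, where $u,v$ are agent variables and $p\in AP$:

$$\varphi::=\top\mid\bot\mid p_v\mid\neg p_v\mid u=v\mid u\ne v\mid K_v\varphi\mid\neg K_v\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\textstyle\bigwedge_v\varphi\mid\bigvee_v\varphi\mid A\psi\mid E\psi$$

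$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid U(\psi,\psi)\mid R(\psi,\psi).$$

Formulae of the first eight forms are *local*. We call $\varphi$ the *body* of $K_v\varphi$ and of $\neg K_v\varphi$. The *leaves* of a path formula are its maximal state subformulae. Other negations abbreviate dual formulae, and we put $F\psi=U(\top,\psi)$ and $G\psi=R(\bot,\psi)$. We assume that no variable is quantified twice.

A formula is evaluated at a *point* $x=(g,\sigma)$, where $\sigma$ assigns agents to the variables in scope. The point is reachable if $g$ is.

- $p_v$ holds if $p\in h(g(\sigma(v)))$, and $u=v$ holds if $\sigma(u)=\sigma(v)$.
- $\bigwedge_v$ and $\bigvee_v$ range over all agents of the instance.
- $K_v\varphi$ holds if $(g',\sigma)\models\varphi$ for every reachable state $g'$ of the same instance with $g'(\sigma(v))=g(\sigma(v))$.
- $A$, $E$, until ($U$) and release ($R$) are interpreted as in CTL\*, with $\sigma$ fixed along the path.

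We write $\mathcal T(n)\models\Phi$ if the sentence $\Phi$ holds at the initial state.

**Definition 2.3 (Alternation).** Let $\Sigma_0=\Pi_0$ be the set of local formulae. The set $\Sigma_{d+1}$ is the least set that

- contains $\Sigma_d\cup\Pi_d$ and is closed under $\wedge$ and $\vee$;
- contains $E\psi$ whenever it contains the leaves of $\psi$;
- is closed under $\bigvee_v$, provided that $d\ge1$.

The set $\Pi_{d+1}$ is defined dually, with $A$ and $\bigwedge_v$.

**Definition 2.4 (The Logics).** A sentence is in $\mathcal L_d$ if it is built from $\Sigma_d\cup\Pi_d$ by $\wedge,\vee,\bigwedge,\bigvee$, and every body occurring in it, at any depth, is in $\Sigma_d\cup\Pi_d$. It is in $\mathcal L_2^+$ if the sentence and all its bodies are built from $\Sigma_2\cup\Pi_2$ by $\wedge,\vee,\bigwedge,\bigvee,EF,AG$.

Quantification over distinct agents is expressible with equality. The formulae $\bigwedge_J\varphi(J)$ of [8] are therefore in $\mathcal L_1$, with all bodies in $\Pi_1$. The $\mathcal L_2$ sentence
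$$\textstyle\bigwedge_u AG\big(\neg \mathit{halt}_u\vee K_u\bigwedge_v AG\,EF\,\mathit{goal}_v\big)$$
says that a halted robot knows that no robot will ever be cut off from its goal. The $\mathcal L_2^+$ sentence
$$\textstyle AG\,EF\bigvee_u\bigwedge_v\big(\mathit{lead}_u\wedge(u=v\vee\neg \mathit{lead}_v)\big)$$
says that a state with exactly one leader can always be reached.

### 2.3 Symmetry, Reachability and Stuttering

The agents in the range of $\sigma$ are *named*, and the others are *anonymous*. The *profile* of $(g,\sigma)$ consists of the map $v\mapsto g(\sigma(v))$ and the equalities among the values of $\sigma$. Let $\#_l(x)$ be the number of anonymous agents of $x$ in the local state $l$.

Renaming the agents preserves steps, reachability and satisfaction. We therefore identify points that have the same profile and the same numbers $\#_l$.

**Lemma 2.5.** A state $g'$ can be reached from $g$ iff there is a word $w$ over $Act^S$ such that each agent $j$ has a template run from $g(j)$ to $g'(j)$ whose synchronous actions spell $w$. Consequently, a state is reachable whenever its occupied local states are all occupied in a single reachable state of some instance.

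*Proof.* For one direction, project the path onto each agent. For the other, let the agents perform their asynchronous segments one after another between consecutive letters of $w$. The consequence follows by reusing the same runs from $\iota$. ∎

**Lemma 2.6.** Let $w_0w_1\dots$ be a sequence of sets of leaves of $\psi$ that satisfies $\psi$ when the leaves are read as propositions. Suppose that a path splits into finite nonempty blocks $B_0,B_1,\dots$, and that every leaf in $w_t$ holds throughout $B_t$. Then the path satisfies $\psi$.

*Proof.* We show by induction that a subformula true at position $t$ of the sequence is true at every position of $B_t$. Leaves, $\wedge$ and $\vee$ are immediate. If $U(\psi_1,\psi_2)$ has its witness at $t$, use the current position. If the witness is $t'>t$, use the first position of $B_{t'}$. For $R(\psi_1,\psi_2)$, either $\psi_2$ holds from $t$ onwards, which transfers directly, or $U(\psi_2,\psi_1\wedge\psi_2)$ holds at $t$, which transfers as before. ∎

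## 3. Model Checking PIIS

**Definition 3.1 (Cutoff).** A number $c$ is a cutoff for $\mathcal T$ and $\Phi$ if, for every $n\ge c$, we have $\mathcal T(n)\models\Phi$ iff $\mathcal T(c)\models\Phi$.

Fix $\mathcal T$ and a sentence $\Phi$ with $k\ge1$ variables, and put $z=|L|+|\Phi|$.

We first study formulae without knowledge. A *plain* formula has *predicates* in place of local formulae. A predicate is an arbitrary condition on the profile that does not depend on the number of agents. Definition 2.3 applies to plain formulae unchanged. All plain formulae below have size at most $|\Phi|$ and involve at most $k$ variables, including those assigned by the point. We will then show that in large instances every knowledge formula is equivalent to a predicate.

### 3.1 Adding Agents

As in [8], additional agents imitate existing ones. Interleaving forces the imitators to lag behind, so we need to know which formulae can observe the lag.

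**Definition 3.2.** A point $x'=(g',\sigma')$ *follows* $x=(g,\sigma)$ if they have the same profile and there is a map $f$ from the agents of $x'$ to those of $x$ such that $f\circ\sigma'=\sigma$ and $g'(j)\leadsto g(f(j))$ for every agent $j$.

It *extends* $x$ if, in addition, each agent $i$ of $x$ has a *representative* $j\in f^{-1}(i)$ with $g'(j)=g(i)$. We always take $\sigma'(v)$ as the representative of $\sigma(v)$.

In particular, we obtain an extension by *padding* a point, that is, by adding anonymous agents to local states that are already occupied.

**Lemma 3.3.**

(a) If $x'$ follows $x$, every plain $\Sigma_1$ formula true at $x$ is true at $x'$.

(b) If $x'$ extends $x$, the two points agree on all plain $\Sigma_1\cup\Pi_1$ formulae, and every plain $\Sigma_2$ formula true at $x$ is true at $x'$.

*Proof.* Given a path $g^0g^1\dots$ from $g$, we construct a path from $g'$ in blocks $B_0,B_1,\dots$. At the end of $B_t$, each agent $j$ will be in $g^t(f(j))$.

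The block $B_0$ begins with $g'$. Each agent $j$ that is not yet in $g(f(j))$ moves there asynchronously. Named agents and representatives do not move.

If the step into $g^{t+1}$ is silent or synchronous, the same action gives the single state of $B_{t+1}$. If it is an asynchronous action of agent $i$, the agents of $f^{-1}(i)$ perform it in turn. The named agent or representative among them, if there is one, goes first. If $f^{-1}(i)$ is empty, we take a silent step.

An agent still waiting for its turn can reach its intended state asynchronously. Hence every point of $B_t$ follows $(g^t,\sigma)$, and it extends $(g^t,\sigma)$ if $x'$ extends $x$.

Part (a) now follows by induction on the formula. Predicates depend only on the profile, and the case $E\psi$ uses this construction and Lemma 2.6.

For (b), the map to representatives shows that $x$ also follows $x'$. By (a) the points agree on $\Sigma_1$, and hence on $\Pi_1$. We continue by induction on $\Sigma_2$ formulae. The case $E\psi$ is as before. For $\bigvee_v\varphi$, assign to $v$ the representative of the witness, which preserves the extension relation. ∎

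### 3.2 Removing Agents

Let $Z$ be a set of agents of $x$ that contains the named ones, and let $m\ge1$. The point $x[Z,m]$ keeps the agents of $Z$ and replaces the remaining agents by exactly $m$ agents in each local state that those remaining agents occupy. By Lemma 3.3(b), increasing $m$ preserves plain $\Sigma_2$ formulae.

**Lemma 3.4.** There is an absolute constant $\gamma\ge1$ such that the following holds with $b(r)=(r+z)^{\gamma z^3}$. If $\varphi$ is a plain $\Sigma_2$ formula, $x\models\varphi$ and $|Z|\le r$, then $x[Z,b(r)]\models\varphi$.

*Proof.* By induction on $\varphi$ we find a number $c(\varphi,r)$ that works in place of $b(r)$.

For $\varphi\in\Sigma_1\cup\Pi_1$ take $1$, since $x$ extends $x[Z,1]$. For $\wedge$ and $\vee$ take the maximum. For $\varphi=\bigvee_v\varphi'$, put $c=c(\varphi',r+1)$ and let $i$ be a witness. Then $x[Z\cup\{i\},c]\models\varphi$. The point $x[Z,c+1]$ extends this point, so $c+1$ works.

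Now let $\varphi=E\psi$ and $x=(g,\sigma)$. Let $c$ be the maximum of $c(\varphi',r+1)$ over the leaves $\varphi'$ of $\psi$. We may assume that some agent lies outside $Z$, since otherwise $x[Z,m]=x$.

*Step 1: a lasso.* Write $\lambda(g')$ for the set of leaves true at $(g',\sigma)$. Every LTL formula $\psi$ has an equivalent Büchi automaton whose state set $Q$ has size $2^{O(|\psi|)}$ [15]. Since the instance is finite, there is a finite path $g=g^0,\dots,g^e$ and a run $q^0,\dots,q^e$ with two properties:

- $q^t$ is the automaton state after reading $\lambda(g^0)\dots\lambda(g^t)$;
- for some $d<e$, we have $(g^d,q^d)=(g^e,q^e)$ and $q^d$ is accepting.

We regard steps that change nothing as silent. Give each agent $j\notin Z$ the *colour* $g^d(j)$, and put
$$C^t=\{(g^d(j),g^t(j)):j\notin Z\},\qquad H^t=\{(g^d(j),g^{t-1}(j),g^t(j)):j\notin Z\}.$$
View $(s,l,l')\in H^t$ as an edge from $(s,l)\in C^{t-1}$ to $(s,l')\in C^t$. Every element of $C^{t-1}$ has an outgoing edge, and every element of $C^t$ has an incoming edge. The set $C^d=C^e$ contains only pairs of the form $(s,s)$.

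*Step 2: shortening the lasso.* The *signature* of position $t$ consists of $q^t$, $C^t$, and the restriction of $(g^t,\sigma)$ to $Z$, up to renaming. The number of signatures is at most
$$N=|Q|\cdot2^{|L|^2}\cdot|L|^k\cdot(r+1)^{|L|}.$$
Regard step $t$ as an arc from the signature of $t-1$ to that of $t$. Choose a shortest walk $t_1,\dots,t_a$ from the signature of $0$ to that of $d$. Choose also a shortest nonempty closed walk $t_{a+1},\dots,t_{a'}$ at the signature of $d$. Then $a'\le2N$, and the automaton accepts
$$\lambda(g^0)\,\lambda(g^{t_1})\cdots\lambda(g^{t_a})\,\big(\lambda(g^{t_{a+1}})\cdots\lambda(g^{t_{a'}})\big)^\omega.\tag{1}$$

*Step 3: choosing the agents.* A *thread* is a sequence of consecutive edges, one from each of $H^{t_1},\dots,H^{t_{a'}}$. Every edge at every position extends, backwards and forwards, to a thread. Fix at most $2N|L|^3$ threads that together use every edge at every position.

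A thread keeps its colour $s$. It is therefore in the local state $s$ both at the start and at the end of the closed walk, so this part of the thread can be repeated forever.

Let $y$ consist of the agents of $Z$, as in $x$, together with $c$ new agents for each chosen thread, placed in its first local state. Then $y$ extends $x[Z,c]$. By the induction hypothesis and Lemma 3.3(b), it satisfies the leaves in $\lambda(g^0)$.

*Step 4: replaying the steps.* From $y$ we replay the steps in the order given by (1), maintaining the following invariant. Before step $t$ is replayed, the agents of $Z$ are as in $(g^{t-1},\sigma)$ up to renaming, and each new agent is where its thread prescribes. In particular, the new agents occupy exactly the local states occupied in $g^{t-1}$ by the agents outside $Z$.

If step $t$ is silent, synchronous, or an action of an agent of $Z$, it is therefore enabled, and we replay it by one step. The resulting point extends $(g^t,\sigma)[Z,c]$.

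Otherwise an agent $i\notin Z$ moves from $l$ to $l'\ne l$. Exactly one edge of $H^t$ changes the local state. The agents whose threads use this edge move one at a time. Consider the point after any one of these moves.

- An agent that has just moved is in $l'$ and can represent $i$.
- Each local state $l''$ occupied in $g^t$ by an agent outside $Z\cup\{i\}$ gives an edge $(s,l'',l'')\in H^t$. It therefore holds at least $c$ new agents that do not move.
- Every new agent is in such a state $l''$, or in $l'$, or in $l$, and $l\leadsto l'$.

Hence this point extends $(g^t,\sigma)[Z\cup\{i\},c]$.

In both cases, the induction hypothesis and Lemma 3.3(b) show that the leaves in $\lambda(g^t)$ hold at every point produced by the replay of step $t$. Lemma 2.6, applied to (1), gives $y\models E\psi$. Since $x[Z,2N|L|^3c]$ extends $y$, we can take $c(E\psi,r)=2N|L|^3c$.

Finally, the induction has at most $|\Phi|$ levels, and $r$ grows by at most one per level. In terms of the original $r$, each level multiplies the bound by at most $(r+z)^{O(z^2)}$. This gives $b(r)$. ∎

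### 3.3 Eliminating Knowledge

Call a plain formula $\chi$ *$c$-stable* if the set of profiles of the reachable points of $\mathcal T(n)$ that satisfy $\chi$ is the same for all $n\ge c$. We use this notion only for negated bodies, so at least one agent is named. Put
$$c_2=k+|L|\,\big(b(k+|L|)+1\big).$$

**Lemma 3.5.** Plain $\Sigma_1$ formulae are $k$-stable, plain $\Pi_1$ formulae are $(k+|L|)$-stable, and plain $\Sigma_2\cup\Pi_2$ formulae are $c_2$-stable.

*Proof.* Let $n$ and $n'$ be at least the stated bound, and let $x\models\chi$ be a reachable point with $n$ agents. We find a point $x'\models\chi$ with $n'$ agents and the same profile. It will occupy only local states occupied in $x$, so it will be reachable by Lemma 2.5. Let $Z_0$ be the set of named agents.

If $\chi\in\Sigma_1$, keep $Z_0$ and pad to size $n'$. The result follows $x$, so Lemma 3.3(a) applies.

If $\chi\in\Pi_1$, pad $x[Z_0,1]$. Both the result and $x$ extend $x[Z_0,1]$, so Lemma 3.3(b) applies.

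If $\chi\in\Sigma_2$, pad $x[Z_0,b(k)]$ and use Lemmas 3.4 and 3.3(b).

If $\chi\in\Pi_2$, put $m=b(k+|L|)$. Since $n\ge c_2$, some $l$ has $\#_l(x)\ge m+1$. Let $Z$ consist of $Z_0$ and one anonymous agent from each local state that holds one. Let $x'$ consist of $Z$ and $n'-|Z|\ge1$ further agents in $l$. Then $x$ extends $x'[Z,m]$. If $x'$ satisfied the $\Sigma_2$ formula $\neg\chi$, then so would $x'[Z,m]$ by Lemma 3.4, and so would $x$ by Lemma 3.3(b). Hence $x'\models\chi$. ∎

For $\mathcal L_2^+$ we need a stronger invariance. Write $x\approx_m x'$ if the points have the same profile and $\min(\#_l(x),m)=\min(\#_l(x'),m)$ for every $l$.

**Lemma 3.6.** There is $M=2^{2^{O(z\log z)}}$ such that every plain formula built from $\Sigma_2\cup\Pi_2$ by $\wedge,\vee,\bigwedge,\bigvee,EF,AG$ is $\approx_M$-invariant and $(k+|L|M)$-stable.

*Proof.* Invariance is preserved by negation, conjunction and disjunction, so three cases remain.

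*Formulae in $\Sigma_2$.* Put $m_0=1$, $m_{i+1}=b(k+|L|m_i)$ and $m^*=m_{|L|+1}$. Since $\log m_{i+1}\le z^{O(1)}(1+\log m_i)$, we have $\log m^*\le z^{O(z)}$.

Suppose that $x\models\varphi$ and $x\approx_{m^*}x'$. One of the $|L|+1$ disjoint intervals $[m_i,m_{i+1})$, for $0\le i\le|L|$, contains none of the numbers $\#_l(x)$. Let $Z$ contain the named agents and the anonymous agents in states $l$ with $\#_l(x)<m_i$. Then $|Z|\le k+|L|m_i$, so $x[Z,m_{i+1}]\models\varphi$ by Lemma 3.4. The counts below $m_i$ are the same in $x'$, and its other counts are at least $m_{i+1}$. Thus $x'$ extends $x[Z,m_{i+1}]$ and satisfies $\varphi$.

*Agent quantifiers.* If $\varphi$ is $\approx_m$-invariant, then $\bigvee_v\varphi$ is $\approx_{m+1}$-invariant. A named witness is matched by the corresponding named agent, and an anonymous witness by an anonymous agent in the same local state.

*The operator $EF$.* Let $\varphi$ be $\approx_m$-invariant and $x\approx_{|L|m}x'$, and suppose that $x$ reaches $y\models\varphi$. Let $n_{ll'}$ count the anonymous agents that are in $l$ at $x$ and in $l'$ at $y$.

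If $\#_l(x)=\#_l(x')$, keep row $l$ of this matrix. Otherwise both counts are at least $|L|m$, so some entry of the row is at least $m$. Cap every entry of the row at $m$, and then raise that entry until the row sums to $\#_l(x')$.

No zero entry has become positive. By Lemma 2.5, the point $x'$ reaches the point $y'$ described by the new matrix, with the named agents moving as before. Corresponding entries are equal or both at least $m$, so $y'\approx_m y$. Hence $EF\varphi$ is $\approx_{|L|m}$-invariant.

It follows that $M=m^*(|L|+1)^{|\Phi|}$ suffices for invariance. For stability, a point with at least $k+|L|M$ agents has some count at least $M$. Cap all counts at $M$ and then raise that count. This gives a $\approx_M$-equivalent point of any size $n'\ge k+|L|M$, and Lemma 2.5 preserves reachability. ∎

### 3.4 The Cutoff Theorem

We can now prove our main result.

**Theorem 3.7.** Let $\mathcal T$ be a template, let $\Phi$ be a sentence with $k\ge1$ variables, and let $z=|L|+|\Phi|$.

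1. If $\Phi\in\mathcal L_1$, then $k+|L|$ is a cutoff. If, in addition, every body is in $\Pi_1$, then $k$ is a cutoff.
2. If $\Phi\in\mathcal L_2$, then $c_2=2^{O(z^3\log z)}$ is a cutoff.
3. If $\Phi\in\mathcal L_2^+$, then $k+|L|M=2^{2^{O(z\log z)}}$ is a cutoff.

*Proof.* Let $c$ be the relevant bound. We replace local formulae by predicates, innermost first, preserving truth at all points with at least $c$ agents. These replacements preserve membership in the classes of Definition 2.3.

Only $K_v\varphi$ and its negation need an argument, and we may assume that $\varphi$ is already plain. By symmetry, $K_v\varphi$ fails at a point $x$ of $\mathcal T(n)$ iff some reachable point of $\mathcal T(n)$ satisfies $\neg\varphi$, has the same equalities as $x$, and gives $v$ the same local state as $x$ does. By Lemma 3.5 or 3.6, $\neg\varphi$ is $c$-stable. For $n\ge c$, this is therefore a condition on the profile of $x$ that does not depend on $n$.

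We may thus assume that $\Phi$ is plain. In case 3, the initial points of all instances of size at least $c$ are $\approx_M$-equivalent, and Lemma 3.6 concludes the proof.

In cases 1 and 2, consider the points that have at least $c$ agents, all in $\iota$. Let $x$ and $x'$ be two such points with the same profile. They follow each other, so they agree on $\Sigma_1\cup\Pi_1$. In case 2, $x'$ extends $x[Z_0,b(k)]$, where $Z_0$ is the set of named agents, and the same holds with $x$ and $x'$ exchanged. By Lemmas 3.4 and 3.3(b), they agree on $\Sigma_2\cup\Pi_2$.

Agreement on all such pairs is preserved by $\wedge$ and $\vee$. It is also preserved by agent quantifiers: since $c\ge k$, a new variable can be assigned in either point to any named agent or to an anonymous one. Hence $\Phi$ has the same truth value in all instances of size at least $c$. ∎

The *verification problem* asks, given $\mathcal T$, $\Phi$ and $n_0$ in binary, whether $\mathcal T(n)\models\Phi$ for all $n\ge n_0$.

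**Corollary 3.8.** The verification problem is decidable for $\mathcal L_2^+$, and PSPACE-complete for $\mathcal L_1$ and $\mathcal L_2$.

*Proof.* It suffices to check the sizes from $n_0$ to $\max(n_0,c)$, where $c$ is the cutoff. This gives decidability.

For $\mathcal L_2$, which contains $\mathcal L_1$, a point of such an instance is described in polynomial space by its profile and its counts in binary. Its successors can be enumerated in polynomial space. We evaluate formulae recursively on these descriptions.

- For an agent quantifier, try each named agent and one anonymous agent from each local state that holds one.
- For $E\psi$, search for an accepting lasso in the product with the Büchi automaton, generated on the fly, evaluating the leaves recursively. The case $A\psi$ is dual.
- For $K_v\varphi$, enumerate the descriptions of the same size with the same equalities and the same local state for $v$. Test each for reachability and for $\varphi$.

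By Savitch's theorem, each search uses polynomial space apart from its recursive calls. The recursion depth is at most $|\Phi|$.

For hardness, it is PSPACE-complete to decide whether deterministic finite automata $D_1,\dots,D_k$ accept a common word [12]. Let an agent move asynchronously from $\iota$ to the initial state of any $D_i$. Let the letters be synchronous actions, disabled in $\iota$, and let $p^i$ label the accepting states of $D_i$. All agents read the same word. Hence the $\mathcal L_1$ sentence
$$\textstyle\bigwedge_{v_1}\cdots\bigwedge_{v_k}AG(\neg p^1_{v_1}\vee\dots\vee\neg p^k_{v_k})$$
holds in every instance iff no common word exists. ∎

## 4. Example: Courier Robots

The following scenario shows that the exponential growth in Theorem 3.7(2) is unavoidable, even for a fixed formula with one variable.

A mission lasts $2^m-1$ rounds, where $m\ge1$. Some robots are *beacons*, each storing one bit of the round number. The others are *couriers*, each able to serve once. A robot's role is either a beacon role $(i,\beta)$, with $1\le i\le m$ and $\beta\in\{0,1\}$, or one of the courier roles *fresh*, *busy* and *spent*.

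The template $\mathcal T_m$ has $5m+9$ local states. These are $\iota,\iota_1,\dots,\iota_m$, the states *done* and *fail*, and the states $(\mathit{work},\rho)$ and $(\mathit{check},\rho)$ for each role $\rho$. The asynchronous transitions are $\iota\to\iota_i$ and $(\mathit{work},\mathit{fresh})\to(\mathit{work},\mathit{busy})$. The synchronous actions are as follows, and each is enabled only where stated.

- *start* takes $\iota$ to $(\mathit{work},\mathit{fresh})$ and $\iota_i$ to $(\mathit{work},(i,0))$.
- $\mathit{inc}_i$ leads from *work* to *check*. It is enabled in all roles except $(i,1)$ and the roles $(j,0)$ with $j<i$. It flips the bits in positions $j\le i$ and keeps the other roles.
- *next* leads from *check* to *work*, turning *busy* into *spent* and keeping the other roles.
- *stop* leads from *check* to *done*. It is enabled in all roles except the roles $(i,0)$.
- $\mathit{miss}_i$, for $0\le i\le m$, leads from *check* to *fail*. For $i\ge1$ it is enabled in all roles except $(i,0)$ and $(i,1)$. For $i=0$ it is enabled in all roles except *busy*.

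Let the propositions *check*, *done* and *fail* label the corresponding states. Consider the $\mathcal L_2$ sentence
$$\Phi_2=\textstyle\bigwedge_v E\,U\big(A\,R(\neg\mathit{check}_v,\neg\mathit{fail}_v),\ \mathit{done}_v\big).$$
It says that the mission can be completed without passing a check at which it could have failed.

**Theorem 4.1.** $\mathcal T_m(n)\models\Phi_2$ iff $n\ge2^m+m-1$. Hence the least cutoff for $\mathcal T_m$ and $\Phi_2$ is $2^{\Omega(|L|)}$.

*Proof.* The left argument of the until is $\neg E\,U(\mathit{check}_v,\mathit{fail}_v)$. It holds outside *check* and *fail* states. No asynchronous action is enabled in a *check* state, so it holds there iff no $\mathit{miss}_i$ is enabled. This means that every bit position has a beacon and some courier is busy.

A witness path passes through a *check* state before reaching *done*. Beacons never change position, so all $m$ positions have a beacon from *start* onwards, and beacons of the same position always agree. Each enabled $\mathit{inc}_i$ then adds exactly one to the stored number. Since *stop* requires the number $2^m-1$, there are $2^m-1$ checks. Each needs a busy courier that has not served before. Thus $n\ge m+2^m-1$.

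Conversely, with that many robots, choose $m$ beacons and make one fresh courier busy in each round. ∎

## 5. Limits of the Technique

By Lemma 3.3, a plain $\Sigma_1$ or $\Pi_1$ formula cannot tell one anonymous agent in a local state from several. A $\Sigma_2$ formula can, because two agents can cause a deadlock by making incompatible choices. One more alternation lets us impose this test along a whole path. Consider the fixed $\mathcal L_3$ sentence
$$\Phi_3=\textstyle\bigwedge_v E\,U\big(A\,R(\neg p_v,EF\neg p_v),\ q_v\big).$$

A *token machine* has finitely many control states, including an initial state $j_0$ and a final state $j_f$. It has finitely many places, including a place $0$, and two kinds of transition from a control state $j$ to a control state $j'$. A *test* $(j,a,j')$ requires place $a$ to be empty. A *move* $(j,a,a',j')$ transfers one token from $a$ to $a'$. The machine *accepts* $n$ if it can reach $j_f$ from $j_0$, starting with $n$ tokens, all on place $0$.

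**Lemma 5.1.** From a token machine one can compute a template $\mathcal T$ such that, for all $n\ge1$, $\mathcal T(n)\models\Phi_3$ iff the machine accepts $n$.

*Proof.* Each agent is a token and carries a copy of the control state. Below, $e$ ranges over places and $*$ is a mark. The local states are:

- $(j,e)$ for each control state $j$, with $\iota=(j_0,0)$;
- $(\tau,e)$, $(\tau,*)$, $[\tau,e]$ and $[\tau,*]$ for each move $\tau$;
- *idle*, $s$, $s_1$, $s_2$, *dead* and *out*.

A test $(j,a,j')$ gives a synchronous action $(j,e)\to(j',e)$, enabled for $e\ne a$. A move $\tau=(j,a,a',j')$ gives the following transitions:

- a synchronous action $\mathit{open}_\tau$, with $(j,e)\to(\tau,e)$;
- an asynchronous transition $(\tau,a)\to(\tau,*)$;
- a synchronous action *close*, with $(\tau,e)\to[\tau,e]$ and $(\tau,*)\to[\tau,*]$;
- a synchronous action *commit*, with $[\tau,e]\to(j',e)$ and $[\tau,*]\to(j',a')$;
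- a synchronous action *none*, with $[\tau,e]\to\mathit{dead}$;
- a synchronous action *probe*, with $[\tau,e]\to\mathit{idle}$ and $[\tau,*]\to s$.

For $i=1,2$ there is also an asynchronous transition $s\to s_i$, and a synchronous action $\mathit{exit}_i$ with $\mathit{idle}\to\mathit{out}$ and $s_i\to\mathit{out}$. Apart from $\epsilon$, nothing else is enabled. The proposition $p$ labels the square-bracketed states and *idle*, $s$, $s_1$, $s_2$, *dead*. The proposition $q$ labels the states $(j_f,e)$. In a reachable state, all agents agree on $p$ and on $q$.

The left argument of the until in $\Phi_3$ is the negation of $\theta=E\,U(p_v,AG\,p_v)$. The formula $\theta$ is false wherever $p_v$ is false. Consider a state entered by *close* with $\mu$ marked agents. Here $AG\,p_v$ fails, since *commit* is enabled. The only non-silent actions that preserve $p$ are *none* and *probe*.

- If $\mu=0$, then *none* is enabled, and afterwards $AG\,p_v$ holds.
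- If $\mu\ge2$, then after *probe* two agents can move to $s_1$ and $s_2$. Both exits are then blocked forever, so $AG\,p_v$ holds.
- If $\mu=1$, then *none* is disabled, and *out* can be reached from every state that follows *probe*.

So $\theta$ is false at this state iff $\mu=1$.

A path to $q$ cannot use *none* or *probe*. Thus $\Phi_3$ holds iff some path reaches $q$ with exactly one agent marked in every simulated move. Up to silent steps and the identity of tokens, such paths are exactly the accepting runs of the machine. ∎

**Theorem 5.2.** There is a template for which $\Phi_3$ has no cutoff. Moreover, given a template, it is undecidable whether $\Phi_3$ holds in all instances, and undecidable whether $\neg\Phi_3$ does.

*Proof.* The machine with moves $(j_0,0,1,j_1)$ and $(j_1,0,1,j_0)$ and the test $(j_0,0,j_f)$ accepts exactly the even numbers. This proves the first claim.

It is undecidable whether a deterministic two-counter machine halts from zero counters [13]. Represent the counters by places $1$ and $2$. An increment is a move from place $0$, a decrement is a move to place $0$, and a zero test is a test. With the halting state as $j_f$, the token machine accepts some $n$ iff the counter machine halts. This proves the claim for $\neg\Phi_3$.

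For $\Phi_3$, insert after every instruction a move from place $0$ to a new place $3$. Take a new final state, entered from every control state by testing that place $0$ is empty. If the counter machine never halts, the simulation continues until place $0$ is empty, so every $n$ is accepted. If it halts after $t$ instructions, no $n>2t$ is accepted. ∎

The other two restrictions on $\Sigma_1$ are also needed.

**Corollary 5.3.** Verification for $\mathcal L_2$ becomes undecidable if $\Sigma_1$ and $\Pi_1$ are closed under $\bigvee_v$ and $\bigwedge_v$ respectively. It also becomes undecidable if they may contain the next operator $X$.

*Proof.* Let *mark* label the states $[\tau,*]$, and label *dead* and *out* by their names. Replace the left argument of the until in $\Phi_3$ by
$$\neg p_v\vee\Big(\textstyle\bigvee_u\mathit{mark}_u\wedge\bigwedge_w\bigwedge_{w'}(w=w'\vee\neg\mathit{mark}_w\vee\neg\mathit{mark}_{w'})\Big)$$
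in the first case, and by $\neg p_v\vee(AX\neg\mathit{dead}_v\wedge EXXX\,\mathit{out}_v)$ in the second.

After *close*, each formula holds iff $\mu=1$. This is immediate for the first. For the second, $AX\neg\mathit{dead}_v$ says that $\mu\ge1$, and then *out* is reachable in three steps iff $\mu=1$. The proofs of Lemma 5.1 and Theorem 5.2 now apply unchanged. ∎

## 6. Conclusions and Related Work

For the systems of [8], the logic $\mathcal L_d$ has cutoffs and a decidable verification problem for $d=1,2$, and has neither for $d\ge3$. Passing from the universal fragment to $\mathcal L_2$ raises the worst-case cutoff from the number of variables to an exponential, while verification stays in polynomial space.

**Related Work.** The closest result is that of Kouvaros and Lomuscio [8]. The model, the use of symmetry and the idea of imitating agents come from there. Their later work [9, 10] treats environments and further kinds of synchronisation against universal specifications. Our theorems do not cover those richer systems. Their counter abstraction for ATL [11] concerns a different model, a class of parameterised concurrent game structures.

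Aminof, Rubin, Spegni and Zuleger [2] decide linear-time properties of controller-free systems with rendezvous and a symmetric broadcast that is always enabled. Eichler, Jacobs and Weil-Kennedy [6] decide reachability of constraints $\#l\ge a$ and $\#l=0$ in polynomial space, and also treat trace properties, for a class of systems that includes guarded synchronisation. Their order on configurations is our padding, which Definition 3.2 relaxes to allow lagging agents. These results do not address alternating path quantifiers or knowledge.

Aminof, Jacobs, Khalimov and Rubin [1] study cutoffs and undecidability for next-free indexed CTL\* in token-passing systems, where the difficulty comes from the network topology. That nested agent quantifiers and the next operator can count agents goes back to Browne, Clarke and Grumberg [4]. Undecidability through guards that single out one process is known from Emerson and Kahlon [5]. Theorem 5.2 uses no such guards, no nested agent quantifiers and no next operator.

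Several of our proof ideas have precedents. The sets $H^t$ are coloured versions of the transfer graphs of Bertrand et al. [3], who characterise when a sequence of such graphs can be realised by a finite population. Pruning the trajectories of identical agents, and the closure of counting sets under reachability, were developed for immediate observation nets by Esparza, Raskin and Weil-Kennedy [7]. The separation of small and large counts in Lemma 3.6 is in the style of Rackoff [14]. Lemma 2.6 is a monotone form of the standard stuttering argument.

**Future Work.** We have not shown that the doubly exponential bound for $\mathcal L_2^+$ is necessary, and the exponents in our upper and lower bounds for $\mathcal L_2$ differ. The technique has not been implemented. It also remains to be seen which of the systems in [10] admit cutoffs for alternating specifications.

## References

[1] B. Aminof, S. Jacobs, A. Khalimov and S. Rubin. Parameterized model checking of token-passing systems. In *Proc. of VMCAI'14*, 2014.

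[2] B. Aminof, S. Rubin, F. Spegni and F. Zuleger. Parameterized model-checking of discrete-timed networks and symmetric-broadcast systems. arXiv:2310.02466.

[3] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. A. Godbole. Controlling a population. *Logical Methods in Computer Science*, 15(3), 2019.

[4] M. C. Browne, E. M. Clarke and O. Grumberg. Reasoning about networks with many identical finite state processes. *Information and Computation*, 81(1):13–31, 1989.

[5] E. A. Emerson and V. Kahlon. Model checking guarded protocols. In *Proc. of LICS'03*, pages 361–370, 2003.

[6] P. Eichler, S. Jacobs and C. Weil-Kennedy. Parameterized verification of systems with precise (0,1)-counter abstraction. arXiv:2408.05954.

[7] J. Esparza, M. Raskin and C. Weil-Kennedy. Parameterized analysis of immediate observation Petri nets. In *Proc. of Petri Nets'19*, 2019.

[8] P. Kouvaros and A. Lomuscio. Automatic verification of parameterised interleaved multi-agent systems. In *Proc. of AAMAS'13*, 2013. arXiv:1301.6431.

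[9] P. Kouvaros and A. Lomuscio. A cutoff technique for the verification of parameterised interpreted systems with parameterised environments. In *Proc. of IJCAI'13*, 2013.

[10] P. Kouvaros and A. Lomuscio. Parameterised verification for multi-agent systems. *Artificial Intelligence*, 234:152–189, 2016.

[11] P. Kouvaros and A. Lomuscio. Parameterised model checking for alternating-time temporal logic. In *Proc. of ECAI'16*, pages 1230–1238, 2016.

[12] D. Kozen. Lower bounds for natural proof systems. In *Proc. of FOCS'77*, pages 254–266, 1977.

[13] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 6:223–231, 1978.

[15] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation*, 115(1):1–37, 1994.
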